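\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\sig}{\mathcal{L}}
\newcommand{\lif}{\leftarrow}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\eqI}{\equiv_{\mathrm{I}}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Rej}{\mathcal{R}}
\newcommand{\Idl}{\mathcal{P}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}

\title{Intuitionistic Logic and the Uniqueness of\\ the Answer Set Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
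\maketitle

\begin{abstract}
Answer sets can be defined by means of intuitionistic provability. We ask which other semantics could have been built on the same logic. A semantics here assigns to each finite propositional program some of its classical models, made of atoms of the program, and selects the empty set for the empty program. We consider four postulates: invariance under intuitionistic equivalence, conservativity of definitions, splitting, and a weak relation between a disjunctive clause and its split clauses. None of them mentions minimality, support or reducts. We prove that, for programs made of arbitrary propositional formulas, the answer set semantics is the only one that satisfies them.

For programs with nested expressions, where implications cannot be embedded, uniqueness fails, and we determine all the solutions. Besides answer sets, there is one for each prime field through the Euler characteristic, one for each prime field through homology, and one for each Morava $K$-theory. The new semantics read disjunction inclusively and agree with answer sets on normal programs. The logic $\mathrm{G}_3$ characterizes strong equivalence for all of them.
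\end{abstract}

\section{Introduction}

Answer Set Programming (ASP) rests on a definition that has been extended many times, from normal programs \cite{GL88} to programs with nested expressions \cite{LTT99} and then to arbitrary propositional theories \cite{Pea97,ONA04,Fer11}. Intuitionistic logic has guided these extensions. Pearce \cite{Pea99} described the answer sets of a disjunctive program through its intuitionistically complete extensions. Osorio, Navarro and Arrazola \cite{ONA04} did the same for programs with nested expressions, which they call augmented programs, and proposed their condition as a definition for all theories. It later turned out to agree with equilibrium logic \cite{ONA05}.

These results show that answer sets \emph{can} be founded on intuitionistic logic. They leave open whether one had any choice. Already in \cite{ONA04} there is a second semantics, given by the answer sets that are minimal models, with an intuitionistic description and the same logic of strong equivalence. The right reading of disjunction, and the principles that a semantics should obey, are still debated \cite{ACMPV25,SE25}.

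We consider semantics that select, for each finite program, some classical models made of atoms of the program, and that select the empty set for the empty program. Our first result is the following.
\begin{quote}\it
Suppose that such a semantics for arbitrary propositional programs respects intuitionistic equivalence, allows formulas to be named by new atoms, can be evaluated bottom-up, and obtains from a disjunctive clause only models that it obtains by choosing one or both disjuncts. Then it is the answer set semantics.
\end{quote}

Take for instance the program $a \lor b$. Its answer sets are $\set{a}$ and $\set{b}$. Nothing in the assumptions seems to exclude $\set{a,b}$, since choosing both disjuncts is allowed. Yet the theorem says that this model must be rejected.

The reason lies in embedded implications, the construct that the definition in \cite{ONA04} adds to augmented programs. Without them the same postulates have infinitely many solutions, and our second result lists them all. The models of the reduct that lie strictly below a candidate $M$ form a partial order, and hence a topological space. For $a \lif a$ and $M=\set{a}$ the space is one point. For $a \lor b$ and $M=\set{a,b}$ it is two points, a sphere of dimension zero. The answer set semantics rejects $M$ whenever the space is non-empty. Every other solution rejects $M$ when a certain invariant of the space vanishes, and the postulates determine exactly which invariants can be used. The last step of this classification relies on the thick subcategory theorem of Hopkins and Smith \cite{HS98}.

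All programs in this paper are finite and propositional. The proof of the first result uses only elementary intuitionistic logic. The topological theorems needed for the second are stated in the appendix.

Section~\ref{back} fixes the notation and Section~\ref{post} introduces the postulates. Section~\ref{char} contains the uniqueness theorem and Section~\ref{class} the classification for augmented programs. In Section~\ref{cons} we draw consequences, among them an intuitionistic description of every semantics in the classification. Section~\ref{concl} discusses related work. Proofs are collected in Appendix~\ref{proofs}.

\section{Background}\label{back}

\subsection{Propositional Logic}

Formulas are built from a countably infinite set of atoms with $\bot$, $\land$, $\lor$ and $\to$. We write $G \lif F$ for $F \to G$, $\lnot F$ for $F \to \bot$, and $\top$ for $\lnot\bot$. The empty conjunction is $\top$. The \emph{signature} $\sig_F$ is the set of atoms in $F$, and $F$ is \emph{over} $A$ if $\sig_F \subseteq A$. A \emph{head atom} of $F$ is an atom with an occurrence that lies in the antecedent of no implication. The same terms apply to sets of formulas.

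Classical interpretations are sets of atoms. The symbols $\vdash$ and $\eqI$ always denote intuitionistic derivability and equivalence.

\subsection{Logic Programs}

A \emph{logic program} is a finite set of formulas. A formula is \emph{nested} if it is built from atoms and $\bot$ with $\land$, $\lor$ and $\lnot$. A program is \emph{augmented} if it consists of clauses $H \lif B$ with $H$ and $B$ nested. A fact $H$ is identified with $H \lif \top$, and inside a program $q \liff F$ stands for the two clauses $q \lif F$ and $F \lif q$. A formula or program is \emph{positive} if it is built from atoms and $\top$ with $\land$, $\lor$ and $\to$.

\subsection{Answer Sets}

For $M \subseteq \sig$, let
\[
C^{\sig}_M = \set{\lnot a \mid a \in \sig\setminus M} \cup \set{\lnot\lnot a \mid a \in M}.
\]
We omit $\sig$ when it is the signature of the program at hand. By Glivenko's theorem, $C^\sig_M \vdash \lnot F$ for every $F$ over $\sig$ that is false in $M$.

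\begin{definition}[\cite{ONA04}]\label{asdef}
A set $M \subseteq \sig_P$ is an \emph{answer set} of a logic program $P$ if $P \cup C_M$ is consistent and proves every atom in $M$.
\end{definition}

For $N \subseteq M$ we write $(N,M) \models F$ if $F$ holds at the root of the two-node Kripke model with $N$ at the root and $M$ above it. These are the models of the logic $\mathrm{G}_3$ of here-and-there. Nested formulas are \emph{monotone}: if $(N,M)$ satisfies one and $N \subseteq N' \subseteq M$, then $(N',M)$ satisfies it too. For a finite classical model $M$ of $P$, put
\[
X(P,M) = \set{N \subsetneq M \mid (N,M) \models P},
\]
ordered by inclusion. Its elements are the proper subsets of $M$ that satisfy the reduct of $P$. A model $M$ is an answer set if and only if $X(P,M)$ is empty \cite{ONA05,Fer11}.

\subsection{Posets and Complexes}

This subsection is not needed before Section~\ref{class}. A \emph{complex} is a finite simplicial complex, possibly empty. We write $K * L$ for the join, $\simeq$ for homotopy equivalence, $S^0$ for the two-point complex, and $\tilde\chi(K)=\chi(K)-1$ for the reduced Euler characteristic.

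Topological terms applied to a poset refer to its \emph{order complex}, whose simplices are the finite non-empty chains. Every complex is homeomorphic to the order complex of its \emph{face poset}, the set of its non-empty faces ordered by inclusion. We write $\dn x$ and $\up x$ for the sets of elements $\le x$ and $\ge x$, and $X^+$ for $X$ with a new greatest element. In $X(P,M)^+$ this element is $M$.

\section{Postulates}\label{post}

We work with two classes of programs: all logic programs, and augmented programs.

\begin{definition}\label{semdef}
A \emph{semantics} for one of these classes is a function $S$ that assigns to each program $P$ in the class a set $S(P)$ of classical models of $P$, all contained in $\sig_P$, and satisfies $S(\emptyset)=\set{\emptyset}$.
\end{definition}

In the following postulates, all programs are understood to belong to the class.

\begin{description}
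\item[(P1) Invariance.] If $P \eqI Q$, then $S(P)=S(Q)$.

\item[(P2) Definitions.] If $F$ is over $\sig_P$ and $q \notin \sig_P$, then $S(P \cup \set{q \liff F})$ is obtained from $S(P)$ by adding $q$ to those members that satisfy $F$.

\item[(P3) Splitting.] Suppose that no atom of $P$ is a head atom of $Q$. Let $M_1 = M \cap \sig_P$, and let $Q[M_1]$ be $Q$ with each atom of $P$ replaced by its value, $\top$ or $\bot$, in $M_1$. Then $M \in S(P \cup Q)$ if and only if $M_1 \in S(P)$ and $M \setminus M_1 \in S(Q[M_1])$.

\item[(P4) Irrelevant disjuncts.] Let $r$ be a clause $H_1 \lor H_2 \lif B$ over $\sig_P$, and let $r_i$ be $H_i \lif B$. If $M$ belongs neither to $S(P \cup \set{r_2})$ nor to $S(P \cup \set{r_1,r_2})$, then $M \in S(P \cup \set{r})$ if and only if $M \in S(P \cup \set{r_1})$.
\end{description}

The only closed world assumption here is that selected models lie in the signature. Together with (P1), it says that $a \lif a$ is no reason to believe $a$. Postulate (P2) says that naming a formula gives a conservative extension in the sense of \cite{ONA04}. Postulate (P3) is the splitting theorem \cite{LT94,EL04,Fer11}.

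Postulate (P4) says that a disjunct may be ignored when it leads to $M$ neither alone nor together with the other disjunct. For the uniqueness theorem we need only one half of it:
\begin{description}
\item[(P4$^-$)] $S(P \cup \set{r}) \subseteq S(P \cup \set{r_1}) \cup S(P \cup \set{r_2}) \cup S(P \cup \set{r_1,r_2})$.
\end{description}
The programs on the right are modelled on the split programs of Sakama and Inoue \cite{SI94}. Their possible model semantics for disjunctive programs satisfies (P4$^-$) with equality, and hence (P4). So the postulate does not by itself make disjunction exclusive. Given (P1), condition (P4$^-$) also holds whenever a selected model remains selected after adding a formula true in it.

\begin{proposition}\label{sound}
The answer set semantics for logic programs satisfies (P1)--(P4).
\end{proposition}

\begin{example}
Possible models violate (P1): the program $\set{a,\ a \lor b}$ has the possible model $\set{a,b}$, although it is equivalent to $\set{a}$. The answer sets that are minimal models, called min-answer sets in \cite{ONA04}, violate (P2). The only min-answer set of $a \lor \lnot a$ is $\emptyset$, but after adding $q \liff \lnot a$ both $\set{q}$ and $\set{a}$ are min-answer sets.
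\end{example}

\section{Characterization of Answer Sets}\label{char}

Our first main result is the converse of Proposition~\ref{sound}.

\begin{theorem}\label{unique}
Let $S$ be a semantics for the class of all logic programs that satisfies (P1), (P2), (P3) and (P4$^-$). Then, for every $P$, the members of $S(P)$ are exactly the answer sets of $P$.
\end{theorem}

We describe the steps of the proof and then follow them in an example. Call a positive program $T$ \emph{selected} if $\sig_T \in S(T)$, and \emph{rejected} otherwise. The \emph{points} of $T$ are its classical models properly contained in $\sig_T$. The first step reduces everything to positive programs. It is valid for both classes.

\begin{lemma}\label{local}
Let $S$ be a semantics for either class that satisfies (P1) and (P3). Let $P$ be in the class and let $M \subseteq \sig_P$ be a model of $P$. There is a positive program $T$ in the class, with signature $M$ and set of points $X(P,M)$, such that $M \in S(P)$ if and only if $T$ is selected.
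\end{lemma}

For the rest of this section, $S$ is as in Theorem~\ref{unique}. We have to show that a positive program is selected exactly when it has no points. The first three postulates settle the two smallest cases.

\begin{lemma}\label{onepoint}
A positive program without points is selected. A positive program with exactly one point is rejected.
\end{lemma}

Embedded implications let us delete points one at a time. For a point $N$ of $T$, put
\[
u = \bigwedge \sig_T, \qquad e_N = \bigwedge N \land \bigwedge_{a \in \sig_T \setminus N} (a \to u).
\]
The only subsets of $\sig_T$ that satisfy $e_N$ are $N$ and $\sig_T$. So, if $K$ is a set of points of $T$, the program
\[
T_K = T \cup \set{u \lif e_N \mid N \text{ is a point of } T,\ N \notin K}
\]
has $K$ as its set of points. Postulate (P4$^-$) allows rejected sets of points to be glued together.

\begin{lemma}\label{glue}
If $T_{K_1}$, $T_{K_2}$ and $T_{K_1 \cap K_2}$ are rejected, then $T_{K_1 \cup K_2}$ is rejected.
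\end{lemma}

Two single points cannot be glued, because $T_\emptyset$ is selected. The main idea is to put $T$ next to a copy of itself. Splitting then supplies rejected sets of two points.

\begin{lemma}\label{edge}
Let $T$ and $T'$ be positive programs with disjoint signatures, and let $N$ and $N'$ be points of $T$ and $T'$. If $K = \set{N \cup N',\ N \cup \sig_{T'}}$, then $(T \cup T')_K$ is rejected.
\end{lemma}

These pairs, and their mirror images, are the edges of a connected graph on the points of $T \cup T'$. Gluing along a spanning tree shows that $T \cup T'$ is rejected, and then so is $T$.

\begin{example}\label{circle}
Let $T=\set{a \lor b}$ and $T'=\set{c \lor d}$. If $\set{a,b} \in S(T)$, then $T'$ is selected by (P1) and (P2), and $T \cup T'$ is selected by (P3). This program has eight points, which Lemma~\ref{edge} joins in a cycle:
\[
ac,\quad acd,\quad ad,\quad abd,\quad bd,\quad bcd,\quad bc,\quad abc.
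\]
Start with the rejected set $\set{ac,acd}$. It meets the rejected set $\set{acd,ad}$ in one point, so $\set{ac,acd,ad}$ is rejected. After five more steps all eight points are included. Thus $T \cup T'$ is rejected, a contradiction.
\end{example}

\section{Semantics for Augmented Programs}\label{class}

The clauses $u \lif e_N$ are not augmented, and this is essential. With augmented programs alone, a semantics can detect that the points in Example~\ref{circle} form a circle.

\begin{definition}\label{list}
For a class $\Nul$ of complexes and an augmented program $P$, let
\[
S_\Nul(P) = \set{M \subseteq \sig_P \mid M \models P \text{ and } X(P,M) \notin \Nul}.
\]
We consider the following classes.
\begin{enumerate}
\item $\Nul_{\mathrm{AS}}$ consists of all non-empty complexes.
\item For $p$ a prime or $0$, $\Nul_{\chi,p}$ consists of the complexes $K$ with $\tilde\chi(K) \in p\mathbb{Z}$.
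\item For $p$ a prime or $0$, $\Nul_{H,p}$ consists of the non-empty complexes whose reduced homology over the prime field of characteristic $p$ vanishes.
\item For $p$ a prime and $1 \le n<\infty$, $\Nul_{p,n}$ consists of the non-empty complexes whose reduced $n$-th Morava $K$-theory at $p$ vanishes.
\end{enumerate}
\end{definition}

The first class gives the answer set semantics. Morava $K$-theories are generalized homology theories with values in graded vector spaces and with a K\"unneth isomorphism \cite[\S1.5]{Rav92}. Our second main result says that the list is complete.

\begin{theorem}\label{classify}
A semantics for augmented programs satisfies (P1)--(P4) if and only if it is $S_\Nul$ for one of the classes in Definition~\ref{list}. These semantics are pairwise different.
\end{theorem}

\begin{example}
The class $\Nul_{\chi,2}$ gives a semantics with an elementary description. A model $M$ is selected when $X(P,M)$ has an odd number of chains, the empty chain included. For $a \lor b$ it selects $\set{a}$, $\set{b}$ and $\set{a,b}$.

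Now take $P=\set{a \lor b,\ a \lor c,\ b \lor c}$ and $M=\set{a,b,c}$. Here $X(P,M)$ consists of three incomparable points. So $M$ is rejected by $\Nul_{\mathrm{AS}}$ and $\Nul_{\chi,2}$, and selected under every other class in the list.
\end{example}

The proof translates the postulates into closure conditions on complexes.

\begin{definition}
A class $\Nul$ of complexes is a \emph{null class} if the following hold.
\begin{description}
\item[(N1)] $\Nul$ is closed under homotopy equivalence, contains a point, and does not contain the empty complex.
\item[(N2)] $K * L \in \Nul$ if and only if $K \in \Nul$ or $L \in \Nul$.
\item[(N3)] If $K_1,K_2$ are subcomplexes of a complex and both $K_2$ and $K_1 \cap K_2$ are in $\Nul$, then $K_1 \cup K_2 \in \Nul$ if and only if $K_1 \in \Nul$.
\end{description}
\end{definition}

\begin{proposition}\label{nulltosem}
If $\Nul$ is a null class, then $S_\Nul$ is a semantics for augmented programs that satisfies (P1)--(P4).
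\end{proposition}

The main point is a topological refinement of the splitting theorem. In the situation of (P3), if $P$ and $Q$ are augmented and $M \models P \cup Q$, then
\begin{equation}\label{joinX}
X(P \cup Q, M) \simeq X(P,M_1) * X(Q[M_1], M \setminus M_1).
\end{equation}
The usual theorem is the statement that a join is empty exactly when both factors are.

\begin{proposition}\label{semtonull}
Every semantics for augmented programs that satisfies (P1)--(P4) is $S_\Nul$ for a null class $\Nul$.
\end{proposition}

Here homotopy invariance has to be derived from postulates that do not mention it. We first show that selection depends only on the poset $X(P,M)$. We then obtain from (P4) an analogue of Quillen's fibre lemma. This gives invariance under simple homotopy equivalence, and (P3) removes the word ``simple''. What remains is a question of topology.

\begin{proposition}\label{nulllist}
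The null classes are exactly the classes in Definition~\ref{list}, and these are pairwise different. The only one that contains $S^0$ is $\Nul_{\mathrm{AS}}$.
\end{proposition}

\section{Applications and Consequences}\label{cons}

\subsection{Inclusive Disjunction and Strong Equivalence}

Several familiar properties of answer sets now follow from the postulates alone. Moreover, a single program separates answer sets from all the other solutions.

\begin{corollary}\label{props}
Let $S$ be a semantics for augmented programs that satisfies (P1)--(P4).
\begin{enumerate}
\item Every answer set of $P$ is in $S(P)$. The converse holds if the head of each clause of $P$ is an atom or $\bot$.
\item $S(P \cup R)=S(Q \cup R)$ for all augmented $R$ if and only if $P$ and $Q$ are equivalent in $\mathrm{G}_3$.
\item $S$ is the answer set semantics if and only if $\set{a,b} \notin S(\set{a \lor b})$.
\end{enumerate}
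\end{corollary}

Thus, on augmented programs, an inclusive reading of disjunction is compatible with splitting, with definitions, and with every simplification valid in $\mathrm{G}_3$.

\subsection{Spaces of Intuitionistic Theories}

Definition~\ref{asdef} is the first case of a description that covers the whole list. A \emph{prime theory} over $\sig$ is a consistent, deductively closed set of formulas over $\sig$ that contains a disjunct of each disjunction it contains.

Let $M \models P$, and let $\sig \supseteq \sig_P \cup M$ be finite. Among the prime theories over $\sig$ that contain $P \cup C^\sig_M$ there is a greatest one, the set of formulas true in $M$. It is the only one that contains $M$. Let $W(P,M)$ be the poset of all the others. It may be infinite. Up to isomorphism it does not depend on $\sig$, since atoms outside $M$ are equivalent to $\bot$ in these theories.

An underivable formula is omitted by some prime extension. Hence Definition~\ref{asdef} says that $W(P,M)$ is empty, and the main theorem of \cite{ONA04} says that, for augmented programs, $W(P,M)$ is empty exactly when $X(P,M)$ is. In fact the two spaces are homotopy equivalent.

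\begin{theorem}\label{spaces}
Let $M$ be a finite model of a logic program $P$.
\begin{enumerate}
\item $W(P,M)$ is homotopy equivalent to a finite complex.
\item If $P$ is augmented, then $W(P,M) \simeq X(P,M)$.
\end{enumerate}
For each null class $\Nul$, selecting the models $M \subseteq \sig_P$ for which the homotopy type of $W(P,M)$ is not in $\Nul$ gives a semantics for all logic programs. It extends $S_\Nul$ and satisfies (P1), (P2) and (P3).
\end{theorem}

In particular, (P4$^-$) cannot be dropped from Theorem~\ref{unique}. By that theorem, it fails for each of these extensions except the answer set semantics.

\section{Conclusions and Related Work}\label{concl}

The study of logic programming semantics through abstract properties was developed by Dix \cite{Dix95}. The closest earlier result that we know is due to Brass and Dix \cite{BD97}. They show that a semantics for disjunctive programs that admits partial evaluation, elimination of tautologies and elimination of contradictions is based on stable models. Our postulates are different, apply to arbitrary formulas, and do not include partial evaluation. Shen and Eiter \cite{SE25} take well-supportedness and certain forms of minimality as principles, and argue against constraint monotonicity, which follows from (P1) and (P3). Theorem~\ref{unique} shows that any alternative to answer sets for arbitrary programs, in the sense of Definition~\ref{semdef}, must give up one of four specific properties.

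Work on intermediate logics in ASP \cite{LPV01,dJH03,ONA05,CDF26} usually fixes the way in which models are selected and varies the logic. We have fixed the logic and varied the selection. Every program is $\mathrm{G}_3$-equivalent to an augmented one \cite{CF07}, but this does not transfer the semantics of Theorem~\ref{classify}, with their postulates, to all programs. The postulates have more instances in the larger language.

Inclusive readings of disjunction include possible models \cite{SI94}, theory curbing \cite{EGG93} and the semantics compared in \cite{ACMPV25}. The idea of examining the homology of the poset below an element is familiar from commutative algebra, where it computes the Betti numbers of monomial ideals \cite{GPW99}. Our combinatorial arguments adapt methods of Quillen \cite{Qui78} and of Barmak and Minian \cite{BM08}. Proposition~\ref{nulllist} is a short deduction from the theorems of Hopkins and Smith and of Thomason. We know of no earlier use of these tools to classify semantics of logic programs.

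We have not studied the complexity of the new semantics, nor infinite or first-order programs. We also do not know whether (P1), (P2), (P3) and the rejection of $\set{a,b}$ for $a \lor b$ already characterize answer sets.

\appendix
\section{Appendix: Proofs}\label{proofs}

\subsection{Basic Results}

We use the following known results.

\begin{lemma}[{\cite[\S1]{Qui78}}]\label{quillen}
Monotone maps $f \le g$ between posets are homotopic. In particular, a poset with a least element is contractible. A monotone map $f \colon X \to Y$ is a homotopy equivalence if $f^{-1}(\up y)$ is contractible for every $y \in Y$.
\end{lemma}

\begin{theorem}[{\cite{Whi50}; see \cite[\S2]{BM08}}]\label{whitehead}
Two simply connected, homotopy equivalent complexes are connected by a finite sequence of elementary simplicial collapses and expansions.
\end{theorem}

Let $\SW$ be the Spanier--Whitehead category, that is, the homotopy category of finite spectra. Its objects are the formal suspensions $\Sigma^m K$, with $m \in \mathbb{Z}$, of pointed complexes. Two objects $\Sigma^m K$ and $\Sigma^n L$ are isomorphic if and only if $\Sigma^{k+m}K \simeq \Sigma^{k+n}L$ for large $k$. Up to isomorphism and shift, the distinguished triangles are the sequences $L \to K \to K \cup CL$, where $L$ is a subcomplex of $K$ and $CL$ is the cone on $L$. On pointed complexes and in $\SW$, the symbols $\wedge$ and $\vee$ denote smash product and wedge. For pointed complexes, $K * L \simeq \Sigma(K \wedge L)$. Subcategories are full and closed under isomorphism.

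\begin{theorem}[{\cite{HS98}, in the form of \cite[Theorem 3.3]{Bal20}}]\label{hs}
Consider the proper triangulated subcategories $\Idl$ of $\SW$ that are closed under direct summands and satisfy: $U \wedge V \in \Idl$ if and only if $U \in \Idl$ or $V \in \Idl$. They are exactly the kernels of rational homology, of homology modulo a prime $p$ (equivalently, of localization at $p$), and of the Morava $K$-theories at primes $p$ with $1 \le n<\infty$. These kernels are pairwise different.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.1]{Tho97}}]\label{thomason}
Let $\Idl$ be a triangulated subcategory of an essentially small triangulated category $\mathcal{T}$, such that every object of $\mathcal{T}$ is a direct summand of an object of $\Idl$. Then $\Idl$ consists of the objects whose class lies in a certain subgroup of the Grothendieck group $K_0(\mathcal{T})$.
\end{theorem}

The next lemma is a standard application of the Aczel slash \cite[Chapter 3]{TD88}. Under its hypotheses, induction on formulas shows that $\Delta$ slashes each of its members. We write $\Cn$ for deductive closure in the signature under consideration.

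\begin{lemma}\label{slash}
Let $\Delta$ be consistent. Suppose that it contains both conjuncts of each of its conjunctions, a disjunct of each of its disjunctions, and $H$ whenever $(G \to H) \in \Delta$ and $\Delta \vdash G$. Then $\Cn(\Delta)$ is a prime theory.
\end{lemma}

\subsection{Proofs about the Postulates}

\begin{proof}[Proof of Proposition~\ref{sound}]
(P1) Equivalent programs $P$ and $Q$ have the same models $(N,M)$. Also, if $X(Q,M)$ is empty then $M \subseteq \sig_Q$, since $M\setminus\set{a} \in X(Q,M)$ for each $a \in M \setminus \sig_Q$.

(P2) Each model $M$ of $P$ over $\sig_P$ extends uniquely to a model $M'$ of $P'=P \cup \set{q \liff F}$. Adding $q$ to those $N$ with $(N,M) \models F$ is a bijection from $X(P,M)$ onto $X(P',M')$.

(P3) This is the splitting set theorem of \cite{Fer11}, with splitting set $\sig_P$.

(P4) We may assume $M \subseteq \sig_P$ and $M \models P$. If $M \not\models r_2$, then no pair $(N,M)$ satisfies $H_2$. So $r$ and $r_1$ hold in the same pairs $(N,M)$, and the conclusion follows. If $M \not\models r_1$, then $r$ and $r_2$ hold in the same pairs, so both sides of the conclusion are false.

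Suppose finally that $M$ satisfies both $r_1$ and $r_2$, and let $X_i = X(P \cup \set{r_i},M)$. Then
\begin{equation}\label{union}
X(P \cup \set{r},M) = X_1 \cup X_2, \qquad X(P \cup \set{r_1,r_2},M) = X_1 \cap X_2 .
\end{equation}
By hypothesis $X_1 \cap X_2 \neq \emptyset$, so again both sides are false.
\end{proof}

\subsection{Reductions to Positive Programs}

We use a variant of the reduct of \cite{Fer11}. For a formula $F$ true in $M$, define a positive formula $F^M$ over $M$ as follows.
\begin{itemize}
\item $a^M=a$ and $(G \land H)^M = G^M \land H^M$.
\item $(G \lor H)^M$ is $G^M \lor H^M$ if both disjuncts are true in $M$. Otherwise it is the reduct of the true disjunct.
\item $(G \to H)^M$ is $G^M \to H^M$ if $M \models G$, and $\top$ otherwise.
\end{itemize}
If $P$ is augmented and $M \models P$, then $P^M=\set{F^M \mid F \in P}$ is augmented.

\begin{lemma}\label{reduct}
Let $M$ be finite, $m=\bigwedge M$, and let $z$ be $\bot$ or an atom outside $M$. Let $F$ be built from $z$, $\top$ and atoms of $M$ with $\land,\lor,\to$. Then $\set{z \to m,\ (m \to z) \to z}$ proves $F \liff F^M$ if $M \models F$, and proves $F \liff z$ otherwise.
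\end{lemma}

\begin{proof}
We use induction on $F$. Under the assumptions, $z$ implies $m$, and $m$ implies every positive formula over $M$. This settles all cases except $F = G \to H$ with $G$ true and $H$ false. In that case $F$ is equivalent to $G^M \to z$. This formula follows from $z$. It also implies $m \to z$, and hence $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{local}]
Let $T = P^M \cup \set{a \lif a \mid a \in M}$, let $T^*=T \cup \set{a \lif a \mid a \in \sig_P}$, and let $C=C^{\sig_P}_M$. Under $C$, the atoms outside $M$ can be replaced by $\bot$, which does not change $P^M$. So Lemma~\ref{reduct}, with $z=\bot$, gives $P \cup C \eqI T^* \cup C$.

Every pair $(N,M)$ satisfies $C$, and it satisfies a positive formula over $M$ exactly when $N$ does so classically. Hence the points of $T$ form $X(P,M)$.

The program $C$ has no head atoms, and $C[M] \eqI \emptyset$. So, for any $R$ with signature $\sig_P$, (P3) and (P1) show that $M \in S(R)$ if and only if $M \in S(R \cup C)$. Apply this to $P$ and to $T^*$, and use $T^* \eqI T$.
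\end{proof}

\begin{lemma}\label{points}
Let $T$ be positive, $u=\bigwedge\sig_T$, and let $G$ be a positive formula over $\sig_T$. If no point of $T$ satisfies $G$, then $T \vdash G \to u$.
\end{lemma}

\begin{proof}
Otherwise some node of a finite Kripke model of $T$ forces $G$ and not $u$. Choose a maximal such node. Its proper successors force $u$, and hence every positive formula over $\sig_T$. At the chosen node these formulas are therefore evaluated classically. Its valuation is a point of $T$ that satisfies $G$.
\end{proof}

\begin{lemma}\label{cut}
Let $S$ be a semantics for either class that satisfies (P1) and (P3). Let $T$ be a positive program in the class, and $u=\bigwedge \sig_T$.
\begin{enumerate}
\item If some $p \in \sig_T$ is not a head atom of $T$, then $T$ is rejected.
\item Let $F_1,F_2$ be positive formulas over $\sig_T$ such that no point of $T$ satisfies both, and such that the programs $T_i = T \cup \set{u \lif F_i}$ are in the class. Suppose that $T_2$ and $T_1 \cup T_2$ are rejected. Under (P4$^-$), if $T_1$ is rejected then so is $T$. Under (P4) the converse also holds.
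\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $T \eqI \set{p \lif p} \cup T$. If $T$ were selected, (P3) would give $\set{p} \in S(\set{p \lif p}) = S(\emptyset) = \set{\emptyset}$.

(2) Take $B = F_1 \lor F_2$, $H_1=F_2$ and $H_2=F_1$. Then $r$ is a theorem, and $r_1$ is equivalent to $F_2 \lif F_1$. By Lemma~\ref{points}, $T \vdash F_1 \land F_2 \to u$. Since also $\vdash u \to F_2$, we get $T \cup \set{r_1} \eqI T_1$. In the same way $T \cup \set{r_2} \eqI T_2$. Now apply the postulate.
\end{proof}

\subsection{Proofs about the Characterization of Answer Sets}

\begin{proof}[Proof of Lemma~\ref{onepoint}]
Let $A=\sig_T$. If $T$ has no points, Lemma~\ref{points} with $G=\top$ gives $T \eqI \set{a \liff \top \mid a \in A}$. Starting from $S(\emptyset)=\set{\emptyset}$, repeated use of (P2) shows that $T$ is selected.

Now let $N$ be the only point of $T$. Put $n=\bigwedge N$ and choose $p \in A \setminus N$. The point $N$ satisfies neither $n \to p$ nor any atom of $A \setminus N$. By Lemma~\ref{points}, $T$ therefore proves
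\[
\Gamma=\set{p \to n,\ (n \to p) \to p} \quad\text{and}\quad E=\set{a \liff p \mid a \in A \setminus N,\ a \ne p}.
\]
Let $T_0$ be $T$ with all atoms of $A \setminus N$ replaced by $p$. Then $N \models T_0$, and Lemma~\ref{reduct} with $z=p$ gives $T \eqI T_0^N \cup \Gamma \cup E$.

In the presence of $p \to n$, the formula $(n \to p) \to p$ is equivalent to $(n \to p) \to n$. Hence $T \eqI Q \cup E$, where
\[
Q = T_0^N \cup \set{n \lif p,\ n \lif (n \to p)}.
\]
The program $Q$ has signature $N \cup \set{p}$, and $p$ is not one of its head atoms. So $Q$ is rejected by Lemma~\ref{cut}(1). By (P2) and (P1), $T$ is rejected too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{glue}]
Let $K=K_1 \cup K_2$, and let $F_i$ be the disjunction of $u$ and the formulas $e_N$ for $N \in K \setminus K_i$. No point of $T_K$ satisfies both $F_1$ and $F_2$. Adding $u \lif F_i$ to $T_K$ gives a program equivalent to $T_{K_i}$, and adding both clauses gives one equivalent to $T_{K_1 \cap K_2}$. Apply Lemma~\ref{cut}(2).
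\end{proof}

\begin{proof}[Proof of Lemma~\ref{edge}]
Let $R = T \cup T'$, $u=\bigwedge\sig_T$ and $u'=\bigwedge\sig_{T'}$. Below, $e_J$ is formed in $R$ when $J$ is a point of $R$, and in $T$ when $J$ is a point of $T$. Put
\[
Q = T' \cup \set{u' \lif e_J \mid J \text{ is a point of } R,\ J \notin K}.
\]
We claim that $R_K \eqI T_{\set{N}} \cup Q$.

Clearly $R_K$ proves $T$ and $Q$. Let $N_1 \neq N$ be a point of $T$. Both members of $K$ meet $\sig_T$ in $N$, so neither satisfies $e_{N_1}$. By Lemma~\ref{points}, $R_K \vdash e_{N_1} \to u \land u'$. Thus $R_K$ proves $T_{\set{N}}$.

Conversely, $T_{\set{N}} \cup Q$ contains $R$. Suppose that it has a point $J \notin K$. Then $J$ satisfies $e_J$, and hence $u'$. So $J \cap \sig_T$ is a point of $T_{\set{N}}$, which forces $J = N \cup \sig_{T'} \in K$, a contradiction. By Lemma~\ref{points}, $T_{\set{N}} \cup Q$ proves $u \land u' \lif e_J$ for every point $J \notin K$ of $R$. This proves the claim.

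All head atoms of $Q$ are in $\sig_{T'}$. So if $R_K$ were selected, then $T_{\set{N}}$ would be selected by (P3). This contradicts Lemma~\ref{onepoint}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{unique}]
By Lemmas~\ref{local} and~\ref{onepoint}, it remains to show that a positive program $T$ with at least one point is rejected. Suppose that it is selected.

Let $T'$ be a copy of $T$ with each atom $a$ renamed to a new atom $a'$. The programs $T \cup \set{a' \liff a \mid a \in \sig_T}$ and $T' \cup \set{a \liff a' \mid a \in \sig_T}$ are equivalent. So $T'$ is selected by (P1) and (P2), and $R=T \cup T'$ is selected by (P3).

The points of $R$ are the sets $N \cup N'$, $N \cup \sig_{T'}$ and $\sig_T \cup N'$, where $N$ and $N'$ are points of $T$ and $T'$. Join each $N \cup N'$ by an edge to $N \cup \sig_{T'}$ and to $\sig_T \cup N'$. The resulting graph is a subdivided complete bipartite graph with non-empty sides, so it is connected. By Lemma~\ref{edge} and symmetry, $R_K$ is rejected for each edge $K$.

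List the points as $J_1,\dots,J_k$ so that each one after the first is adjacent to an earlier one, and let $K_i=\set{J_1,\dots,J_i}$. The program $R_{K_1}$ is rejected by Lemma~\ref{onepoint}. Each $K_{i+1}$ is the union of $K_i$ and an edge that meets it in exactly one point. By Lemmas~\ref{onepoint} and~\ref{glue} and induction, every $R_{K_i}$ is rejected. But $R_{K_k}=R$, a contradiction.
\end{proof}

\subsection{Proofs about Augmented Programs}

The following lemma also applies to infinite posets.

\begin{lemma}\label{join}
Let $\rho \colon Z^+ \to X^+$ be a monotone map that preserves the greatest element $1$, and let $Y=\set{t \in Z \mid \rho(t)=1}$. Suppose that for each $x \in X$ there is a monotone map
\[
\mu_x \colon \set{t \in Z^+ \mid \rho(t) \ge x} \to \rho^{-1}(x)
\]
with $\mu_x(t) \le t$ for all $t$. Then $Z \simeq X * Y$.
\end{lemma}

\begin{proof}
Let $X \oplus Y$ be the poset obtained by placing all of $Y$ above all of $X$. Its order complex is $X * Y$. Define a monotone map $\pi \colon Z \to X \oplus Y$ by $\pi(t)=t$ for $t \in Y$ and $\pi(t)=\rho(t)$ otherwise.

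For $y \in Y$, the set $\pi^{-1}(\up y)$ has least element $y$. For $x \in X$ we have $\pi^{-1}(\up x) = \set{t \in Z \mid \rho(t) \ge x}$. This poset contains the image of $\mu_x$, and it is contractible because $t \ge \mu_x(t) \le \mu_x(1)$. Apply Lemma~\ref{quillen}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nulltosem}]
We have $S_\Nul(\emptyset)=\set{\emptyset}$, because the empty complex is not in $\Nul$.

(P1) We prove invariance under equivalence in $\mathrm{G}_3$. Let $P$ and $Q$ have the same models $(N,M)$, and let $M \in S_\Nul(P)$. Then $M \models Q$ and $X(Q,M)=X(P,M) \notin \Nul$. If there were an atom $a \in M \setminus \sig_Q$, the relations $N \supseteq N\setminus\set{a} \subseteq M\setminus\set{a}$ would contract $X(Q,M)$, against (N1). So $M \in S_\Nul(Q)$.

(P2) The formula $F$ is now monotone. So the bijection in the proof of Proposition~\ref{sound} is an isomorphism of posets.

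(P3) Let $M_2=M \setminus M_1$. The set $M$ is a model of $P \cup Q$ contained in its signature if and only if the same holds of $M_1$ for $P$ and of $M_2$ for $Q[M_1]$. By (N2) it is therefore enough to prove \eqref{joinX}.

Apply Lemma~\ref{join} to $Z=X(P \cup Q,M)$ and $X=X(P,M_1)$, with
\[
\rho(N)=N \cap \sig_P, \qquad \mu_x(N)=x \cup (N \setminus \sig_P).
\]
We check that $(\mu_x(N),M) \models Q$. If this pair satisfies the body of a clause of $Q$, so does $(N,M)$, by monotonicity. Then $(N,M)$ satisfies the head. The value of the head depends on $N$ only through its head atoms, which lie outside $\sig_P$. So $(\mu_x(N),M)$ satisfies the head too. Finally, $N \mapsto N \setminus M_1$ is an isomorphism from $Y$ onto $X(Q[M_1],M_2)$.

(P4) If $M$ fails to satisfy $r_1$ or $r_2$, argue as in Proposition~\ref{sound}. Otherwise \eqref{union} holds. Every chain in $X_1 \cup X_2$ lies in $X_1$ or in $X_2$. Indeed, suppose that it contains $N_1 \notin X_1$ and $N_2 \notin X_2$, and let $N$ be the smaller of the two. Then $(N,M)$ satisfies $B$ and, by monotonicity, neither $H_1$ nor $H_2$. This contradicts $(N,M) \models r$. So \eqref{union} also holds for the order complexes, and (N3) applies.
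\end{proof}

\begin{proof}[Proof of Proposition~\ref{semtonull}]
By Lemma~\ref{local}, we only need to consider positive augmented programs. A Kripke model satisfies such a program exactly when the valuation at each node satisfies it classically. Hence two such programs with the same classical models are intuitionistically equivalent.

Every family of subsets of a finite set $A$ that contains $A$ is the family of models of such a program with signature $A$. Take the clauses $a \lif a$ for $a \in A$, and $\bigvee(A \setminus N) \lif \bigwedge N$ for each $N$ outside the family. In particular, every finite poset $X$ is isomorphic to the poset of points of a program. For this, use $A=X \cup \set{p}$ with $p$ new, and the family consisting of $A$ and the sets $\dn x$.

\medskip\noindent\emph{Step 1: selection depends only on the poset of points.}
Let $T$ and $T'$ have isomorphic posets of points $X$ and $X'$. By comparing both with a third program, we may assume that their signatures are disjoint. Extend the isomorphism to $f \colon X^+ \to X'^+$ by $f(\sig_T)=\sig_{T'}$. For $a \in \sig_{T'}$ put
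\[
F_a=\bigvee\Bigl\{\bigwedge N \Bigm| N \in X^+,\ a \in f(N)\Bigr\}.
\]
A set $N \in X^+$ satisfies $F_a$ if and only if $a \in f(N)$. So the models of $T \cup \set{a \liff F_a \mid a \in \sig_{T'}}$ are the sets $N \cup f(N)$. The symmetric construction extends $T'$ to a program with the same models. By (P1) and (P2), $T$ is selected if and only if $T'$ is.

Let $\Rej$ be the class of finite posets isomorphic to the poset of points of a rejected program.

\medskip\noindent\emph{Step 2: three properties of $\Rej$.}
\begin{description}
\item[(R1)] The empty poset is not in $\Rej$. Every poset with a greatest element is in $\Rej$.
\item[(R2)] If $X$ is the union of down-sets $D_1$ and $D_2$, with $D_2$ and $D_1 \cap D_2$ in $\Rej$, then $X \in \Rej$ if and only if $D_1 \in \Rej$.
\item[(R3)] Let $X \star Y$ be $X^+ \times Y^+$ without its greatest element. Then $X \star Y \in \Rej$ if and only if $X \in \Rej$ or $Y \in \Rej$. Moreover, $X \star Y \simeq X * Y$.
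\end{description}
For (R1), the empty program is selected and has no points. If $X$ has a greatest element, the family $\set{\dn x \mid x \in X}$ contains $X$, so it is the family of models of a program $Q$ with signature $X$. For a new atom $p$, it is also the set of points of $Q \cup \set{\bigwedge X \lif p}$. This program is rejected by Lemma~\ref{cut}(1).

For (R2), let $X$ be the poset of points of $T$, and let $F_i=\bigvee\set{\bigwedge N \mid N \in X^+ \setminus D_i}$. A point satisfies $F_i$ exactly when it is not in $D_i$. So Lemma~\ref{cut}(2) applies, and the points of $T_i$ form $D_i$.

For (R3), apply (P3) to two programs with disjoint signatures. The homotopy equivalence is Lemma~\ref{join}, with $\rho$ the first projection and $\mu_x(x',y)=(x,y)$.

\medskip\noindent\emph{Step 3: a gluing principle.}
Let $\pi \colon Z \to I$ be a monotone map of finite posets, let $D \subseteq Z$ be a down-set, and put $Z_i=\pi^{-1}(\dn i)$. Suppose that $Z_i$ and $D \cap Z_i$ are in $\Rej$ for all $i \in I$. We claim that, for each down-set $J \subseteq I$,
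\[
D \cup \pi^{-1}(J) \in \Rej \iff D \in \Rej .
\]
We use induction on $|J|$, simultaneously for all such data. The case $J=\emptyset$ is trivial. Let $i$ be maximal in $J$. Then $D \cup \pi^{-1}(J)$ is the union of the down-sets $D_1 = D \cup \pi^{-1}(J \setminus \set{i})$ and $Z_i$. Their intersection is
\[
(D \cap Z_i) \cup \pi^{-1}(\dn i \setminus \set{i}).
\]
It is in $\Rej$ by the induction hypothesis, applied to $Z_i \to \dn i$ and the down-set $D \cap Z_i$. The claim now follows from (R2) and the induction hypothesis for $J \setminus \set{i}$.

\medskip\noindent\emph{Step 4: a fibre lemma.}
Let $f \colon X \to I$ be monotone, with $f^{-1}(\dn i) \in \Rej$ for all $i \in I$. We show that $X \in \Rej$ if and only if $I \in \Rej$.

Let $Z$ be the disjoint union of $X$, $I$ and a copy $I'$ of $I$, with the additional relations $x<i'$ when $f(x) \le i$, and $j<i'$ when $j \le i$ in $I$. Let $\pi \colon Z \to I$ be $f$ on $X$ and send both $i$ and $i'$ to $i$. Then $Z_i$ has greatest element $i'$, while $X \cap Z_i=f^{-1}(\dn i)$ and $I \cap Z_i=\dn i$. All three are in $\Rej$. Apply Step~3 with $J=I$, once to $D=X$ and once to $D=I$. This shows that each of $X$ and $I$ is in $\Rej$ exactly when $Z$ is.

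\medskip\noindent\emph{Step 5: complexes.}
Let $\Nul$ be the class of complexes whose face poset is in $\Rej$. Subcomplexes give down-sets, so (R2) implies (N3).

Every cone is in $\Nul$. To see this, let $v$ be the apex and $I$ the poset of faces containing $v$. Step~4, applied to the inclusion of the least element $\set{v}$ into $I$, gives $I \in \Rej$. Now apply Step~4 to the map $\sigma \mapsto \sigma \cup \set{v}$ from the face poset to $I$. The preimage of $\dn\tau$ has greatest element $\tau$, so the cone is in $\Nul$.

Next, a poset $X$ is in $\Rej$ if and only if its order complex is in $\Nul$. This is Step~4 for the map that sends a chain to its maximum. The preimage of $\dn x$ is the face poset of a cone with apex $x$. By Lemma~\ref{local} it follows that $S=S_\Nul$.

\medskip\noindent\emph{Step 6: homotopy invariance.}
An elementary expansion attaches a simplex along a subcomplex that is a cone. By (N3), it does not affect membership in $\Nul$.

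Let $X \simeq Y$ be non-empty finite posets. The posets $(X \star X) \star X$ and $(Y \star Y) \star Y$ are homotopy equivalent by (R3). They are simply connected, as is any join of three non-empty complexes. By Theorem~\ref{whitehead}, both or neither are in $\Rej$. By (R3), the same holds for $X$ and $Y$. Together with (R1) this proves (N1). Finally, (N2) follows from (N1) and (R3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{nulllist}]
The class $\Nul_{\mathrm{AS}}$ is clearly a null class. For $\Nul_{\chi,p}$, use $\tilde\chi(K*L)=-\tilde\chi(K)\tilde\chi(L)$ and inclusion--exclusion. For the remaining classes, use the K\"unneth isomorphism and the Mayer--Vietoris sequence. Among the listed classes, only $\Nul_{\mathrm{AS}}$ contains $S^0$.

Now let $\Nul$ be any null class. Suppose first that $S^0 \in \Nul$. For non-empty $K$ we have $K * K \simeq S^0 * (K \wedge K)$. By (N1) and (N2), $K * K \in \Nul$, and so $K \in \Nul$. Thus $\Nul=\Nul_{\mathrm{AS}}$.

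Suppose next that $S^0 \notin \Nul$. By (N2), a complex is in $\Nul$ exactly when its suspension is. So
\[
\Idl=\set{\Sigma^m K \mid K \in \Nul,\ m \in \mathbb{Z}}
\]
is closed under isomorphism in $\SW$, and a non-empty complex is in $\Nul$ if and only if it is in $\Idl$. The class $\Idl$ contains the zero object and is closed under shifts in both directions.

If $L \subseteq K$ and $L \in \Nul$, then (N3) with $K_2=CL$ shows that $K \in \Nul$ if and only if $K \cup CL \in \Nul$. Rotating triangles, we see that if two terms of a distinguished triangle are in $\Idl$, then so is the third. Hence $\Idl$ is a triangulated subcategory. It does not contain $S^0$, and by (N2)
\begin{equation}\label{prime}
U \wedge V \in \Idl \iff U \in \Idl \text{ or } V \in \Idl .
\end{equation}
Let $E=S^0 \vee S^1$, so that $U \wedge E \cong U \vee \Sigma U$ for every $U$. There are two cases.

\emph{Case 1: $E \notin \Idl$.} Suppose $U \vee V \in \Idl$. The cofibre of the endomorphism $0 \vee \mathrm{id}$ of this object is $U \vee \Sigma U$. So $U \wedge E \in \Idl$, and $U \in \Idl$ by \eqref{prime}. Thus $\Idl$ is closed under direct summands. By Theorem~\ref{hs}, $\Nul$ is one of the classes $\Nul_{H,p}$ or $\Nul_{p,n}$.

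\emph{Case 2: $E \in \Idl$.} Every $U$ is a summand of $U \wedge E \in \Idl$, so Theorem~\ref{thomason} applies. The group $K_0(\SW)$ is generated by the class of $S^0$, by induction on cells. Hence $\tilde\chi$ identifies it with $\mathbb{Z}$. So, for some $d \ge 0$, the class $\Idl$ consists of the objects with $\tilde\chi \in d\mathbb{Z}$. We have $d \neq 1$, because $S^0 \notin \Idl$. Since $\tilde\chi$ is multiplicative for $\wedge$ and takes all integer values, \eqref{prime} shows that $d$ is $0$ or prime. Thus $\Nul=\Nul_{\chi,d}$.

The classes in Case~1 are pairwise different by Theorem~\ref{hs}. Those in Case~2 are separated by finite sets of points. The complex $E$ separates the two cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{classify}]
Combine Propositions~\ref{nulltosem}, \ref{semtonull} and~\ref{nulllist}. Different null classes give different semantics, because the face poset of every complex is isomorphic to the poset of points of a positive augmented program.
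\end{proof}

\subsection{Proofs about the Consequences}

\begin{proof}[Proof of Corollary~\ref{props}]
Write $S=S_\Nul$ with $\Nul$ a null class.

(1) The empty complex is not in $\Nul$, so answer sets are selected. If all heads are atoms or $\bot$, then $X(P,M)^+$ is closed under intersection, because bodies are monotone. So $X(P,M)$ is either empty or has a least element, and in the second case it is in $\Nul$.

(2) Invariance under $\mathrm{G}_3$ was shown in the proof of Proposition~\ref{nulltosem}. For the converse we use the contexts of \cite{LPV01}. Suppose that $(N,M)$, with $M$ finite, satisfies $P$ and not $Q$. If $M \not\models Q$, let $R$ be the set of facts $M$. Then $M$ is selected for $P \cup R$ only. If $M \models Q$, then $N \ne M$, and we let $R = N \cup \set{a \lif b \mid a,b \in M \setminus N}$. Then $X(P \cup R,M)=\set{N}$ and $X(Q \cup R,M)=\emptyset$, so $M$ is selected for $Q \cup R$ only.

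(3) We have $X(\set{a \lor b},\set{a,b})=S^0$. Apply Proposition~\ref{nulllist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{spaces}]
Write $C=C^\sig_M$. We identify $W(P,M)^+$ with the set of all prime theories that contain $P \cup C$.

(1) Let $\Phi$ be the set of subformulas of $P \cup C$. It contains $M$. The map $t \mapsto t \cap \Phi$ sends $W(P,M)$ onto a finite poset. Each $s=t \cap \Phi$ in the image satisfies the hypotheses of Lemma~\ref{slash}, and $\Cn(s) \subseteq t$. So $\Cn(s)$ belongs to $W(P,M)$ and is the least element of the preimage of $\up s$. Apply Lemma~\ref{quillen}.

(2) Let $t \in W(P,M)$. A nested formula over $\sig$ belongs to $t$ if and only if $(t \cap M,M)$ satisfies it. This follows by induction, since for $\lnot G$ both conditions mean $M \not\models G$. Therefore $t \mapsto t \cap M$ maps $W(P,M)$ to $X(P,M)$.

For $N \in X(P,M)$, let $\Delta$ consist of $P$ and all nested formulas over $\sig$ satisfied by $(N,M)$. It contains $C$. The pair $(N,M)$ satisfies every consequence of $\Delta$, and the consequent of each implication in $\Delta$ is nested. So Lemma~\ref{slash} applies, and $\Cn(\Delta)$ is a member of $W(P,M)$ that is mapped to $N$. By monotonicity, it is contained in every $t \in W(P,M)$ with $N \subseteq t$. Apply Lemma~\ref{quillen} again.

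\medskip
By (1) and (2), the semantics in the statement is well defined and extends $S_\Nul$. We turn to the postulates.

(P3) As in Proposition~\ref{nulltosem}, it suffices to prove that, for a finite model $M$ of $P \cup Q$,
\begin{equation}\label{joinW}
W(P \cup Q,M) \simeq W(P,M_1) * W(Q[M_1],M \setminus M_1).
\end{equation}
Take $\sig=\sig_{P \cup Q} \cup M$. We apply Lemma~\ref{join}, where $\rho$ restricts a theory to the formulas over $\sig_P$. The theories that $\rho$ sends to the top are those containing $M_1$. In them each atom of $P$ is equivalent to its value in $M_1$. So restriction to $\sig \setminus \sig_P$ identifies $Y$ with $W(Q[M_1],M \setminus M_1)$.

Let $\mathcal{H}$ be the set of formulas over $\sig$ with no head atom in $\sig_P$. It contains $Q \cup C$, and is closed under taking conjuncts, disjuncts and consequents. For $x \in W(P,M_1)$ and $t \in W(P \cup Q,M)^+$ with $x \subseteq \rho(t)$, put
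\[
\Delta = x \cup (t \cap \mathcal{H}), \qquad \mu_x(t)=\Cn(\Delta).
\]
Then $\mu_x$ is monotone, and $P \cup Q \cup C \subseteq \mu_x(t) \subseteq t$. It remains to show that $\mu_x(t)$ is prime and restricts to $x$.

Let $\sigma$ replace each atom outside $\sig_P$ by its value in $M$. If $F \in \mathcal{H}$ is true in $M$, then $C^{\sig_P}_{M_1} \vdash \sigma F$. This follows by induction on $F$, where atoms, conjunctions and disjunctions are immediate. For $F=G \to H$ with $H$ true in $M$, use the induction hypothesis for $H$. If $H$ is false in $M$, then so is $G$, and $C^{\sig_P}_{M_1} \vdash \lnot\sigma G$.

All members of $t$ are true in $M$, so $x$ proves $\sigma\Delta$. Consequently, every formula over $\sig_P$ derivable from $\Delta$ belongs to $x$. Thus $\mu_x(t)$ restricts to $x$, and the members of $x$ satisfy the closure conditions of Lemma~\ref{slash}. The members of $t \cap \mathcal{H}$ satisfy them because $t$ is prime and contains $\Delta$. So $\mu_x(t)$ is prime, and \eqref{joinW} follows.

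(P1) For a common signature $\sig$, the poset $W(Q,M)$ depends only on the deductive closure of $Q$. It remains to see that its homotopy type is in $\Nul$ when some $p \in M$ does not occur in $Q$. Apply \eqref{joinW} to $\set{p \lif p} \cup Q$. The first factor is contractible by (2), and hence so is the join.

(P2) The prime theories over $\sig_P \cup \set{q}$ that contain $q \liff F$ correspond, by restriction, to the prime theories over $\sig_P$. The additional assumption, $\lnot q$ or $\lnot\lnot q$, corresponds to $\lnot F$ or $\lnot\lnot F$, according to the value of $F$ in $M$. This formula already follows from $C_M$. So the two posets of prime theories are isomorphic.
\end{proof}

\end{document}
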